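\documentclass[a4paper,11pt,leqno]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{Definition}{Definition}[section]
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Assumption}[Definition]{Assumption}
\newenvironment{remark}{\par\medskip\noindent\textbf{Remark.}}{\hfill$\diamond$\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\rho}{\varrho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Proj}{Proj}

\title[Sharp rates for particle methods in optimal control]{Sharp Convergence Rates in Optimal Control for Burgers Equation using Particle Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the optimal control of the viscous Burgers equation on $\R$, discretised by the Galerkin particle method of Marburger and Pinnau. For Gaussian particles of width $\eps$ and spacing $h$, the known bound for the control error under a second order condition is $\eps^2+h^m/\eps^{m+1}$. It requires smooth solutions and presupposes that the scheme is solvable. We prove that the scheme is always solvable. For a range of widths that includes $\eps=h^{1/2}$, we then show that the discrete optimality system yields controls with error $O(h^{2s+2})$ if the initial value lies in $H^s$, $s\ge1$, and the target merely in $L^2$. This needs $N=O(1/h)$ particles, and no method based on $N$ linear measurements of the initial value has a higher order. Rates are also obtained for kernels without moment conditions and for arbitrarily placed particles of fixed width.
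\end{abstract}

\maketitle

\noindent{\bf Subject (MSC).} 49M25, 65M15, 65M75, 76M28

\section{Introduction}

Particle methods describe a flow by smooth bumps which travel with it. They need no mesh, but the width of the bumps enters the error as a second parameter, and the classical estimates are therefore weaker than those for finite elements. We work with the following spaces.

\begin{Definition}
Let $\zeta$ be a real Schwartz function with $\int\zeta=1$, and let $\delta_\eps:=\eps^{-1}\zeta(\cdot/\eps)$ for $0<\eps\le1$. The particle space of distinct points $\Phi_1,\dots,\Phi_N\in\R$ is
\[ S:=\operatorname{span}\{\delta_\eps(\cdot-\Phi_i)\,|\,1\le i\le N\}. \]
The kernel is called Gaussian if $\zeta(x)=\pi^{-1/2}\ee^{-x^2}$.
\end{Definition}

In the classical theory \cite{Raviart} the coefficients of the bumps come from a quadrature rule with spacing $h$. For a kernel with moment order $r$, the resulting error in $H^1$ has the form $\eps^r+h^m/\eps^{m+1}$. For transport equations, better estimates have been obtained by changing the weights \cite{CohenPerthame}, the shape of the particles \cite{CamposPinto} or the regularisation \cite{KirchhartRieger}. It is also known that Gaussians with fixed, well distributed centres approximate to high order \cite{HangelbroekRon,Hamm}.

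Marburger and Pinnau \cite{MP} applied a particle method to the minimisation of
\[ J(y,u):=\frac12\|y(T)-y_d\|_{L^2(\R)}^2+\frac\sigma2\|u\|_{H^1(0,T)}^2 \]
under the constraints $u_l\le u\le u_u$ and
\begin{equation}\label{state}
 \partial_ty+y\partial_xy-\nu\partial_{xx}y=\chi(x)u(t)\quad\text{in }\R\times(0,T),\qquad y(0)=y_0 .
\end{equation}
Their particles move with the discrete velocity, and the coefficients obey a Galerkin condition. Assuming that the discrete equations are solvable, they obtain convergence of a subsequence of the discrete controls in $H^1(0,T)$. Under a second order condition they also state the rate $\eps^r+h^m/\eps^{m+1}$, with reference to Marburger's thesis. Here $m$ measures the regularity of both state and adjoint. The Gaussian has $r=2$, so this rate stays below order two in $h$ however smooth the data are. For $\eps=h^{1/2}$, a choice made in their experiments, it is at most of order one. We know of no later improvement for this scheme.

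We prove the following for compactly supported $y_0\in H^s(\R)$ and $y_d\in H^\ell(\R)$, where $s\ge1$ and $0\le\ell\le s$. Let $\bar u$ satisfy the second order condition and let $u_h$ be a nearby solution of the discrete optimality system.
\begin{itemize}
\item The discrete equations are solvable for every number and arrangement of particles (theorem \ref{thm:wellposed}).
\item For the Gaussian kernel and suitably placed particles with spacing $h$,
\[ \|u_h-\bar u\|_{H^1(0,T)}\le Ch^{2s+2}, \]
already for $\ell=0$ (theorem \ref{thm:main}). One may take $\eps=h^{1/2}$ and $N=O(1/h)$. Thus the order is four under the standing hypotheses $y_0\in H^1$, $y_d\in L^2$ of \cite{MP}, and it is arbitrarily high for smooth $y_0$.
\item The order $N^{-2s-2}$ is the best possible for any method which sees $y_0$ through $N$ linear functionals (theorem \ref{thm:lower}).
\item For an arbitrary kernel the error is $O(\eps^{s+\ell+1})$, without moment conditions. For $N$ Gaussians placed arbitrarily in a fixed interval it is $O((\eps/\sqrt N)^{s+\ell+1})$, and $\eps$ need not tend to zero (theorem \ref{thm:main}).
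\end{itemize}
The admissible widths and positions are listed in assumption \ref{asp}.

The exponent $2s+2$ has a precedent. Continuing \cite{JLTW}, Crouzeix, Thom\'ee and Wahlbin \cite{CTW} showed that finite element solutions of semilinear parabolic equations with data in $H^\alpha$, $\alpha<2$, converge at positive times with essentially the order $2\alpha+2$. We use the duality arguments of that theory, cf.\ \cite{Thomee}. The additional difficulty here is that the trial space moves with the unknown, has a severely ill-conditioned basis and lives on an unbounded domain. It is resolved in lemmas \ref{lem:velocity}, \ref{lem:resolution} and \ref{lem:local}.

We first collect the properties of the continuous problem and of the particle spaces. Then we estimate the errors of the state, the adjoint, the gradient and the control. The lower bound comes last.

Our notation is as follows. We put $H:=L^2(\R)$ with norm $\|\cdot\|$, $V:=H^1(\R)$, $U:=H^1(0,T)$ and $\rho(x):=(1+x^2)^{1/2}$. The pairing $\ip fg=\int fg\,dx$ is bilinear, and $\hat f(\xi)=\int f\ee^{-\ii\xi x}dx$. For a time interval $I$ and an integer $k\ge0$ we use the norms
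\begin{align*}
 |f|_I&:=\|f\|_{L^\infty(I;H)}+\|f\|_{L^2(I;V)},\\
 \|f\|_{W^k(I)}&:=\|f\|_{L^\infty(I;H^k)}+\|f\|_{L^2(I;H^{k+1})}+\|\partial_tf\|_{L^2(I;H^{k-1})}.
\end{align*}
The embeddings $V\hookrightarrow L^\infty$ and $L^1\hookrightarrow V^*$ are used without comment. A quantity is $O(\kappa^\infty)$ if it is bounded by $C_n\kappa^n$ for every $n$. Constants never depend on the admissible control, on $h$, $\eps$, $N$ or on the particle positions, unless indicated. They depend on $y_0$ and $y_d$ only through bounds for their norms and supports.

\section{Optimal Control Problem}

Let $\nu,\sigma,T>0$, $\chi\in C_0^\infty(\R)$ and $-\infty<u_l\le u_u<\infty$. We fix integers $s\ge1$ and $0\le\ell\le s$ and compactly supported functions $y_0\in H^s(\R)$ and $y_d\in H^\ell(\R)$. The problem is
\[ (\mathcal P)\qquad\text{minimise }\hat J(u):=J(y(u),u)\quad\text{over }U_{ad}:=\{u\in U\,|\,u_l\le u\le u_u\}. \]

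We recall some standard facts, cf.\ \cite{MP,TV}. Equation \eqref{state} has a unique solution $y\in W^0(0,T)$, which is bounded in terms of $\|y_0\|+\|u\|_{L^2(0,T)}$. By the implicit function theorem it depends smoothly on $(y_0,u)\in H\times L^2(0,T)$. Hence $\hat J=F+\frac\sigma2\|\cdot\|_U^2$, where $F$ is smooth on $L^2(0,T)$ and so weakly sequentially continuous on $U$. In particular $(\mathcal P)$ has a solution. With
\[ Lz:=\partial_tz+\partial_x(yz)-\nu\partial_{xx}z,\qquad L^*\phi:=-\partial_t\phi-y\partial_x\phi-\nu\partial_{xx}\phi, \]
the adjoint state and the derivative of the cost are given by
\[ L^*p=0,\quad p(T)=y_d-y(T),\qquad \hat J'(u)v=\sigma(u,v)_U-\int_0^Tv\,\ip\chi p\,dt . \]
For $\|v\|_{L^2(0,T)}\le1$ we also need the solutions of
\begin{equation}\label{aux}
 Lz_v=\chi v,\quad z_v(0)=0,\qquad\qquad L^*\phi_v=z_v\partial_xp,\quad\phi_v(T)=-z_v(T).
\end{equation}

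\begin{Lemma}\label{lem:reg}
Let $u\in U_{ad}$, $M\ge0$, $0<\tau<T$ and $I=(t_0,t_1)\subset(0,T)$. The solutions of the Cauchy problems for $L$ and $L^*$ satisfy
\begin{align*}
 \|\rho^Mz\|_{W^k(I)}&\le C\big(\|\rho^Mz(t_0)\|_{H^k}+\|\rho^MLz\|_{L^2(I;H^{k-1})}\big)&&\text{for }k\le s+1,\\
 \|\rho^M\phi\|_{W^k(I)}&\le C\big(\|\rho^M\phi(t_1)\|_{H^k}+\|\rho^ML^*\phi\|_{L^2(I;H^{k-1})}\big)&&\text{for }k\le s+2,
\end{align*}
and for all $k$ if $t_0\ge\tau$. Moreover, for every $k$ the following functions are bounded:
\begin{align*}
 \rho^My&\ \text{ in }W^s(0,T)\text{ and }W^k(\tau,T),&\rho^Mp&\ \text{ in }W^\ell(0,T)\text{ and }W^{s+2}(0,\tau),\\
 \rho^Mz_v&\ \text{ in }W^{s+1}(0,T)\text{ and }W^k(\tau,T),&\rho^M\phi_v&\ \text{ in }W^{\ell+1}(0,T)\text{ and }W^{s+2}(0,\tau).
\end{align*}
\end{Lemma}
\begin{proof}
A solution of $\partial_tw-\nu\partial_{xx}w=f$ satisfies
\[ \frac d{dt}\|w\|_{H^k}^2+\nu\|w\|_{H^{k+1}}^2\le C\|w\|_{H^k}^2+C\|f\|_{H^{k-1}}^2 . \]
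In one dimension we have, for $k\ge0$,
\[ \|y\partial_xw\|_{H^{k-1}}\le C\|y\|_{H^{\max(k-1,1)}}\|w\|_{H^k},\qquad
 \|\partial_x(yw)\|_{H^{k-1}}\le C\|y\|_{H^{\max(k,1)}}\|w\|_{H^k}. \]
Passing from $w$ to $\rho^Mw$ replaces $\partial_x$ by $\partial_x-M\rho'/\rho$. The new coefficient is bounded with all derivatives, so it only adds terms of lower order. (To justify this, use the bounded weights $\rho^M(1+\rho/n)^{-M}$ and let $n\to\infty$.) Gronwall's lemma now gives the linear estimates whenever the norm of $y$ in the relevant product is square integrable in time.

The state itself solves a linear equation with first order term $y\partial_xw$ and source $\chi u$. Induction on $k$, starting from $y\in W^0(0,T)$, bounds $\rho^My$ in $W^s(0,T)$. Next, multiply $y$ by a function of time which vanishes near $t=0$. This removes the initial value and adds a source with the regularity of $y$, so one order is gained on a slightly shorter interval. Repetition gives the bound in $W^k(\tau,T)$. The linear estimates follow for the stated values of $k$.

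We apply them successively to $p$, $z_v$ and $\phi_v$, with the same cut-off argument at $t=0$ or $t=T$. For $\phi_v$ we use that $\rho^Mz_v\partial_xp$ is bounded in $L^2(0,T;H^\ell)$ and, for each $\tau<T$, in $L^2(0,\tau;H^{s+1})$.
\end{proof}

A control $\bar u\in U_{ad}$ is \emph{stationary} if $\hat J'(\bar u)(u-\bar u)\ge0$ for all $u\in U_{ad}$. It satisfies the \emph{second order condition} if, in addition,
\begin{equation}\label{ssc}
 \hat J''(\bar u)[v,v]>0\quad\text{for all }v\in\overline{\R_+(U_{ad}-\bar u)}\setminus\{0\}\text{ with }\hat J'(\bar u)v=0 .
\end{equation}
The following consequence is well known, cf.\ \cite{BonnansShapiro}.

\begin{Lemma}\label{lem:growth}
If $\bar u$ satisfies the second order condition, there are $\mu,\delta>0$ such that
\[ \hat J'(u)(u-\bar u)\ge\mu\|u-\bar u\|_U^2\qquad\text{and}\qquad\hat J(u)-\hat J(\bar u)\ge\frac\mu2\|u-\bar u\|_U^2 \]
for all $u$ in $\mathcal K_\delta:=\{u\in U_{ad}\,|\,\|u-\bar u\|_U\le\delta\}$.
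\end{Lemma}
\begin{proof}
The second inequality follows from the first by integration along the segment. If the first fails, there are $u_n=\bar u+t_nv_n\in U_{ad}$ with $\|v_n\|_U=1$, $t_n\downarrow0$, $v_n\rightharpoonup v$ and
\[ \hat J'(\bar u)v_n+t_n\hat J''(\bar u)[v_n,v_n]\le o(t_n). \]
The first term is non-negative. Hence $\hat J'(\bar u)v=0$. Since $v_n\to v$ in $L^2(0,T)$, we also get $F''(\bar u)[v,v]+\sigma\le0$. Thus $v\ne0$ and $\hat J''(\bar u)[v,v]\le0$, which contradicts \eqref{ssc}.
\end{proof}

\section{Discretisation via Particle Methods}

Let $P$ be the orthogonal projection of $H$ onto a particle space $S$, and let $Q:=1-P$. We study $S$ through its orthogonal complement, which avoids the ill-conditioned basis. The first two lemmas hold for arbitrary distinct positions.

\begin{Lemma}\label{lem:jensen}
Let the kernel be Gaussian, $g\perp S$ and $\|g\|\le1$. For $z=a+\ii b\in\mathbb C$ and every set $\mathcal I$ of $n\ge1$ indices,
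\[ \mathcal G(z):=\Big|\int_\R g(x)\,\delta_\eps(x-a)\,\ee^{2\ii bx/\eps^2}dx\Big|\le\|\delta_\eps\|\prod_{i\in\mathcal I}\frac{2|z-\Phi_i|}{\eps\sqrt n}. \]
\end{Lemma}
\begin{proof}
The entire function $G(z):=\ip g{\delta_\eps(\cdot-z)}$ vanishes at each $\Phi_i$, and
\[ |G(z)|\,\ee^{-b^2/\eps^2}=\mathcal G(z)\le\|\delta_\eps\|. \]
On the circle of radius $\eps\sqrt n$ about $z$, the squared imaginary part has mean $b^2+\eps^2n/2$. Jensen's formula therefore gives
\[ \mathcal G(z)\le\|\delta_\eps\|\,\ee^{n/2}\prod_w\frac{|z-w|}{\eps\sqrt n}, \]
where $w$ runs through the zeros of $G$ inside the circle. Omitting such zeros, or including points outside the circle, does not decrease the product. It remains to note that $\sqrt\ee<2$.
\end{proof}

\begin{Lemma}\label{lem:velocity}
Let the kernel be Gaussian. There is an absolute constant $C_B\ge1$ such that $B:=C_B\sqrt N/\eps$ has the following properties. Every linear combination $v$ of at most $2N$ translates of $\delta_\eps$ satisfies
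\begin{equation}\label{bernstein}
 \|\partial_xv\|\le B\|v\|,\qquad\|\partial_{xx}v\|\le B^2\|v\|.
\end{equation}
If $v(t)=\sum_{i=1}^N\alpha_i(t)\delta_\eps(\cdot-\Phi_i(t))$ with differentiable $\alpha_i$ and distinct differentiable $\Phi_i$, then
\begin{equation}\label{velocity}
 \|Q\partial_tv\|\le B\max_i|\dot\Phi_i|\;\|v\|.
\end{equation}
\end{Lemma}
\begin{proof}
Erd\'elyi \cite{Erdelyi} proved $\|f^{(m)}\|\le(cmn)^{m/2}\|f\|$, with an absolute constant $c$, for all linear combinations $f$ of $n$ real translates of $\ee^{-x^2}$. Scaling gives \eqref{bernstein}.

For \eqref{velocity} we may scale to $\eps=1$. The map $g\mapsto\ee^{z^2/2}G(z)$ is the Bargmann transform, up to normalisation. By \cite{Bargmann}, $g\mapsto G$ is therefore a constant multiple of a unitary map from $L^2(\R;\mathbb C)$ onto the space of entire functions with $\iint|G|^2\ee^{-2b^2}da\,db<\infty$.

Let $g\perp S$ with $\|g\|\le1$. For a point $z$ other than the particles let $d_1\le\dots\le d_N$ be its distances from them. Let $n=n(z)$ be the largest index with $d_n\le\sqrt n/4$, or $n=0$ if there is none. Then $\sum_{i>n}d_i^{-1}\le8\sqrt N$. For $i\le n$, lemma \ref{lem:jensen} with the $n$ nearest particles gives $\mathcal G(z)/d_i\le Cn^{-1/2}2^{-n}$. Hence
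\[ \mathcal G(z)\sum_{i=1}^N\frac1{|z-\Phi_i|}\le8\sqrt N\,\mathcal G(z)+C\sqrt{n(z)}\,2^{-n(z)}. \]
For $n\ge1$ the set $\{n(z)=n\}$ has area at most $Nn$. So the right hand side has norm at most $C\sqrt N$ in $L^2(\mathbb C)$. The entire function
\[ \tilde G(z):=G(z)\sum_{i=1}^N\frac{\dot\Phi_i}{z-\Phi_i} \]
is thus the transform of some $\tilde g$ with $\|\tilde g\|\le C\sqrt N\max_i|\dot\Phi_i|$. Since $G(\Phi_i)=0$ and $\tilde G(\Phi_i)=\dot\Phi_iG'(\Phi_i)$, we have
\[ \ip g{\partial_tv}=\sum_i\alpha_i\dot\Phi_iG'(\Phi_i)=\ip{\tilde g}v . \]
Taking the supremum over $g$ proves \eqref{velocity}.
\end{proof}

We now describe the initial positions $X_1<\dots<X_N$. Fix $0<\gamma<1/6$ and $C_0>0$. Constants may depend on these numbers and on $\zeta$. We say that the particles have \emph{spacing} $h$ if
\[ X_1\le-h^{-\gamma},\qquad X_N\ge h^{-\gamma},\qquad X_{i+1}-X_i\le h\rho(x)^2\quad\text{for all }i<N,\ x\in[X_i,X_{i+1}]. \]

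\begin{Assumption}\label{asp}
One of the following cases holds. Each defines a resolution $\kappa$.
\begin{itemize}
\item[(A)] The kernel is Gaussian, the particles have spacing $h$, and $h^{1-3\gamma}\le\eps\le C_0N^{-1/2}$. We set $\kappa:=h$.
\item[(B)] The kernel is arbitrary, the particles have spacing $h$, and $h^{1-3\gamma}\le\eps$. We set $\kappa:=\eps$.
\item[(C)] The kernel is Gaussian, the $X_i$ are arbitrary distinct points of $[-C_0,C_0]$, and $N^{\gamma-1/2}\le\eps\le1$. We set $\kappa:=\eps/\sqrt N$.
\end{itemize}
\end{Assumption}

In case (B) we enlarge $h$, as we may, so that $h^{1-3\gamma}=\eps$.

\begin{remark}
Take the points $\tan(ih/2)$, $|i|\le i_0$, where $i_0$ is the first index with $\tan(i_0h/2)\ge h^{-\gamma}$. For small $h$ they have spacing $h$, and $N\le7/h$. With $\eps=h^{1/2}$ and $C_0=3$ they fall under (A). Uniform grids on $[-h^{-\gamma},h^{-\gamma}]$ are admitted as well, for instance with $\gamma=1/9$ and $\eps=h^{2/3}$. In \cite{MP} the particles start in a fixed interval, which is the situation of (C).
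\end{remark}

The analysis uses an operator which truncates in space and frequency. It is not part of the method. Choose $\psi\in C_0^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\psi(\cdot-j)=1$, and $0\le\omega^0\in C_0^\infty(-2,2)$ with $\omega^0=1$ on $[-1,1]$. Let $\omega:=\omega^0$ in case (B) and $\omega:=\omega^0*\delta_\eps$ otherwise. Uniformly in $\eps$, all derivatives of $\omega$ are bounded and $\omega\ge c>0$ on $[-1,1]$. With $\psi_j:=\psi(\cdot-j)$, $\omega_j:=\omega(\cdot-j)$ and a constant $c_0>0$, to be fixed in lemma \ref{lem:resolution}, we set
\[ R:=\frac{\kappa^{-\gamma}}2,\qquad K_j:=\frac{c_0}{\kappa\rho(j)^2},\qquad
 \Pi f(x):=\sum_{|j|\le R}\frac{\omega_j(x)}{2\pi}\int_{-K_j}^{K_j}\ee^{\ii\xi x}\,\widehat{(\psi_jf/\omega_j)}(\xi)\,d\xi . \]

\begin{Lemma}\label{lem:Pi}
For $k\ge0$, $M\ge2+k/\gamma$ and $m\in\{-1,0,1\}$,
\[ \|f-\Pi f\|_{H^m}\le C\kappa^k\|\rho^Mf\|_{H^{m+k}}. \]
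If a family of functionals $g\in V^*$ satisfies
\begin{equation}\label{negligible}
 \ip g{\omega_j\ee^{\ii\xi\cdot}}=O(\kappa^\infty)\qquad\text{uniformly for }|j|\le R,\ |\xi|\le K_j,
\end{equation}
then $|\ip g{\Pi f}|\le O(\kappa^\infty)\|f\|_{V^*}$.
\end{Lemma}
\begin{proof}
The functions $f_j:=\psi_jf/\omega_j$ satisfy $f=\sum_j\omega_jf_j$ and $\|f_j\|_{H^{m+k}}\le C\rho(j)^{-M}\|\rho^Mf\|_{H^{m+k}}$. The first claim thus follows from
\[ \sum_{|j|\le R}K_j^{-k}\rho(j)^{-M}+\sum_{|j|>R}\rho(j)^{-M}\le C\kappa^k . \]
The second follows from $\sum_{|j|\le R}\int_{-K_j}^{K_j}|\hat f_j|\,d\xi\le C\kappa^{-\gamma-3/2}\|f\|_{V^*}$.
\end{proof}

\section{Discretisation of the Optimal Control Problem}

Let $S(t)$ be the particle space of the positions $\Phi_i(t)$, with projections $P(t)$ and $Q(t)$. The discrete state and adjoint are functions $y_h(t),p_h(t)\in S(t)$, determined by
\begin{equation}\label{scheme}
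\begin{aligned}
 &\dot\Phi_i=y_h(\Phi_i,t),&&\Phi_i(0)=X_i,\\
 &r_y:=\partial_ty_h+y_h\partial_xy_h-\nu\partial_{xx}y_h-\chi u\ \perp\ S(t),\qquad&&y_h(0)=P(0)y_0,\\
 &r_p:=-\partial_tp_h-y_h\partial_xp_h-\nu\partial_{xx}p_h\ \perp\ S(t),&&p_h(T)=P(T)(y_d-y_h(T)).
\end{aligned}
\end{equation}
These are equations (14) and (16) of \cite{MP} with test functions from $S(t)$, as in the implementation described there. Tested in this way, the initial condition is the orthogonal projection. Our results need this projection, in place of the quadrature value that appears in the error analysis of \cite{MP}. We put
\[ \hat J_h(u):=J(y_h(u),u),\qquad g_h(u)v:=\sigma(u,v)_U-\int_0^Tv\,\ip\chi{p_h}\,dt \]
and consider the discrete optimality system and the discrete minimisation problem
\begin{align*}
 (\mathcal O_h)\qquad&\text{find }u_h\in U_{ad}\text{ with }g_h(u_h)(u-u_h)\ge0\text{ for all }u\in U_{ad},\\
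 (\mathcal P_h)\qquad&\text{minimise }\hat J_h\text{ over }U_{ad}.
\end{align*}
The ``first optimise, then discretise'' algorithm of \cite{MP} is based on $(\mathcal O_h)$. Since the positions depend on $u$, the functional $g_h$ need not be the derivative of $\hat J_h$. We therefore keep the two problems apart and treat both.

\begin{Theorem}\label{thm:wellposed}
Let the kernel, $\eps$ and $X_1<\dots<X_N$ be arbitrary. For every $u\in U_{ad}$ the system \eqref{scheme} has a unique solution on $[0,T]$, and the particles keep their order. There are constants $C$ and $D$ with
\[ |y_h|_{(0,T)}+|p_h|_{(0,T)}\le C,\qquad|\Phi_i(t)-X_i|\le\int_0^T\|y_h\|_{L^\infty}dt\le D . \]
Both $(\mathcal O_h)$ and $(\mathcal P_h)$ have solutions, also when $U_{ad}$ is replaced by a non-empty closed convex subset $\mathcal K$.
\end{Theorem}
\begin{proof}
An element $v$ of a particle space has the Fourier transform $E(\xi)\hat\zeta(\eps\xi)$, where $E(\xi)=\sum_i\alpha_i\ee^{-\ii\Phi_i\xi}$. As $\hat\zeta(0)=1$, distinct translates of $\delta_\eps$ are linearly independent. So the mass matrix is invertible while the particles are distinct, and the first two lines of \eqref{scheme} form a locally Lipschitz system of ordinary differential equations. Testing with $y_h$ gives
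\[ \frac12\frac d{dt}\|y_h\|^2+\nu\|\partial_xy_h\|^2=u\ip\chi{y_h}, \]
which yields the bounds for $y_h$ and $\Phi_i$ on the interval of existence.

To exclude collisions we use the Tur\'an--Nazarov inequality \cite{Nazarov}. It states that $\sup_\Omega|E|\le(C|\Omega|/|A|)^{N-1}\sup_A|E|$ for any interval $\Omega$ and any $A\subset\Omega$ of positive measure, with an absolute constant $C$. Choose $c>0$ with $|\hat\zeta|\ge1/2$ on $[-c,c]$. By Chebyshev's inequality $|E|\le C\|v\|$ on half of this interval. Hence $|E(\xi)|\le C_N(1+|\xi|)^{N-1}\|v\|$ on $\R$, and $\|\partial_xv\|_{L^\infty}\le C_{N,\eps}\|v\|$ for all positions. The gaps $\Phi_{i+1}-\Phi_i$ therefore decay at most exponentially. The positions stay in a compact set on which the mass matrix is invertible, so the coefficients stay bounded and the solution is global. The equation for $p_h$ is linear. Testing it with $p_h$ and applying Gronwall's lemma gives its bound.

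The solutions depend continuously on $u\in C[0,T]$, and $U$ embeds compactly into this space. So $\hat J_h$ attains its minimum on $\mathcal K$. Finally, let $w_h(u)\in U$ represent the functional $v\mapsto\sigma^{-1}\int_0^Tv\ip\chi{p_h}dt$. Since $\ip\chi{p_h}$ is bounded in $L^2(0,T)$, all $w_h(u)$ lie in one compact subset of $U$. By Schauder's theorem $u\mapsto\Proj_{\mathcal K}w_h(u)$ has a fixed point, and the fixed points are the solutions of $(\mathcal O_h)$ on $\mathcal K$.
\end{proof}

From now on assumption \ref{asp} holds, $\kappa$ is sufficiently small and $u\in U_{ad}$ is arbitrary. The letter $M$ denotes a sufficiently large exponent, which depends only on $\gamma$ and on the orders of differentiability involved. The errors $e:=y-y_h$ and $q:=p-p_h$ satisfy
\begin{align}
 \partial_te+\tfrac12\partial_x\big((y+y_h)e\big)-\nu\partial_{xx}e&=-r_y,&e(0)&=Q(0)y_0,\label{erre}\\
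 -\partial_tq-y_h\partial_xq-\nu\partial_{xx}q&=e\,\partial_xp-r_p,&q(T)&=Q(T)y_d-e(T).\label{errq}
\end{align}
In cases (A) and (B) let $T^*$ be the largest $t\le T$ with $\|e\|_{L^2(0,t;V)}^2\le h$. In case (C) let $T^*:=T$. The next lemma shows that the range of $\Pi$ can serve as a fixed test space.

\begin{Lemma}\label{lem:resolution}
If $c_0$ is small enough, then for all $t\le T^*$ and all intervals $I\subset(0,T^*)$,
\[ \|Q(t)\Pi f\|\le O(\kappa^\infty)\|f\|,\qquad
 \Big|\int_I\ip{r_y}{\Pi f}dt\Big|+\Big|\int_I\ip{r_p}{\Pi f}dt\Big|\le O(\kappa^\infty)\|f\|_{W^0(I)} . \]
\end{Lemma}
\begin{proof}
Let $r$ be $r_y$ or $r_p$, and let $I=(t_0,t_1)$. By lemma \ref{lem:Pi} and an integration by parts in time, it suffices to prove \eqref{negligible} for
\[ \text{(i)}\quad g\perp S(t),\ \|g\|\le1,\qquad\qquad\text{(ii)}\quad g=g(t)=\int_{t_0}^tr\,d\tau,\quad t\in\bar I . \]

\emph{The gaps in cases (A) and (B).} For $d_i:=\Phi_{i+1}-\Phi_i$ we have
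\[ \dot d_i=\int_{\Phi_i}^{\Phi_{i+1}}(\partial_xy-\partial_xe)\,dx\le\|\partial_xy\|_{L^\infty}d_i+\|\partial_xe\|\sqrt{d_i}. \]
Since $y$ is bounded in $L^2(0,T;H^2)$, Gronwall's lemma for $\sqrt{d_i}$ gives $d_i(t)\le C(d_i(0)+h)$ for $t\le T^*$. The particles move by at most $D$, and $R+4+D<h^{-\gamma}$. Hence there is $C_1$ such that, for $|j|\le R$ and $t\le T^*$,
\begin{equation}\label{gaps}
 \text{every subinterval of }[j-4,j+4]\text{ of length }h_j:=C_1h\rho(j)^2\text{ contains a particle.}
\end{equation}
Note that $h_j\le Ch^{1-2\gamma}\le Ch^\gamma\eps$.

\emph{Cases (A) and (C).} Let $|j|\le R$ and $|a-j|\le2$. We claim that there is $n\ge c\kappa^{-2\gamma}$ such that $K_j\le\sqrt n/(4\eps)$ and at least $n$ particles lie within $\eps\sqrt n/8$ of $a$.

In case (C) take $n=N\ge\kappa^{-1}$ and $c_0\le1/4$. The claim holds because $R\le N^{\gamma(1-\gamma)}$ and $\eps\sqrt N\ge N^\gamma$. In case (A) the spacing forces $N\ge1/h$, so $\eps^2\le C_0^2h$. Take $n=\lfloor(c_1\eps/h_j)^2\rfloor$ with a constant $c_1\le1/8$ so small that $nh_j\le c_1^2\eps^2/h_j\le1$. By \eqref{gaps} the interval $(a,a+nh_j]$ contains $n$ particles, and $nh_j\le\eps\sqrt n/8$. The claim follows for $c_0\le c_1/(8C_1)$.

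For $|\xi|\le K_j$ we apply lemma \ref{lem:jensen} to these particles with $b=\eps^2\xi/2$. Each factor is at most $1/2$. For $g$ as in (i) this gives
\[ |\ip g{\delta_\eps(\cdot-a)\ee^{\ii\xi\cdot}}|\le2^{-n}\|\delta_\eps\|=O(\kappa^\infty), \]
since $\eps\ge\kappa$. Multiplying by $\omega^0(a-j)$ and integrating over $a$ yields \eqref{negligible}. For (ii) we use $r=Qr$. Lemma \ref{lem:velocity} and $|\dot\Phi_i|\le\|y_h\|_{L^\infty}\le CB$ give $\|r(t)\|\le CB^2\le C\kappa^{-4}$. So (ii) follows from (i).

\emph{Case (B).} In both (i) and (ii), $\|g\|_{V^*}\le C$ by theorem \ref{thm:wellposed}. Hence $G(x):=\ip g{\delta_\eps(\cdot-x)}$ satisfies $|G^{(k)}|\le CA$ with $A:=\eps^{-k-2}$, for any fixed $k\ge2$. We show that
\begin{equation}\label{Gsmall}
 |G(a)|\le Ch_j^{k-1}A\le Ch^{\gamma(k-1)}\eps^{-3}\qquad\text{for }|j|\le R,\ |a-j|\le3 .
\end{equation}
In (i), $G$ has $k$ zeros within $kh_j$ of $a$, and \eqref{Gsmall} follows from the error formula for polynomial interpolation.

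In (ii), $G=G(x,t)$ satisfies $G(\cdot,t_0)=0$ and $(\partial_tG)(\Phi_i(t),t)=0$. Divide $I$ into at most $1+D/h_j$ intervals on each of which $\int\|y_h\|_{L^\infty}dt\le h_j$. At the start of such an interval pick one particle in each of the sets $(a+4mh_j,a+(4m+1)h_j]$, $m=1,\dots,k$. During the interval these particles stay $h_j$ apart and within $Ch_j$ of $a$. Let $G_k(\cdot,t)$ be the polynomial of degree less than $k$ that interpolates $G(\cdot,t)$ at them. Within $Ch_j$ of $a$ we have
\[ |G-G_k|\le Ch_j^kA,\qquad|\partial_x(G-G_k)|\le Ch_j^{k-1}A . \]
Differentiating the interpolation conditions gives $\partial_tG_k=\dot\Phi_i\,\partial_x(G-G_k)$ at the chosen particles. By Lagrange's formula $|\partial_tG_k(a,t)|\le C\|y_h\|_{L^\infty}h_j^{k-1}A$. So $G(a,\cdot)$ changes by at most $Ch_j^kA$ on each interval, and summation proves \eqref{Gsmall}. As $k$ is arbitrary, $G(a)=O(\eps^\infty)$.

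For small $c_0$ there is a Schwartz function $\theta$ with $\hat\theta\hat\zeta=1$ on $[-2c_0,2c_0]$. Let $f:=\omega_j\ee^{\ii\xi\cdot}$ with $|\xi|\le c_0/\eps$, and let $f_\eps:=\eps^{-1}\theta(\cdot/\eps)*f$. The rapid decay of $\hat\omega$ and $\theta$ gives
\[ \|f-\delta_\eps*f_\eps\|_V=O(\eps^\infty),\qquad\|f_\eps\|_{L^1}\le C,\qquad\|f_\eps\|_{L^1(|a-j|>3)}=O(\eps^\infty). \]
Since $|G|\le C\eps^{-2}$ everywhere, $\ip gf=\int f_\eps G\,da+O(\eps^\infty)=O(\eps^\infty)$.
\end{proof}

Integrating \eqref{erre} by parts shows $|\int_I\ip{r_y}f\,dt|\le C|e|_I\|f\|_{W^0(I)}$, and \eqref{errq} gives a corresponding bound for $r_p$. We apply these bounds to $f-\Pi f$ and lemma \ref{lem:resolution} to $\Pi f$. With lemma \ref{lem:Pi} we obtain, for every $k\ge0$, $t\le T^*$ and $I\subset(0,T^*)$,
\begin{align}
 \|Q(t)f\|&\le C\kappa^k\|\rho^Mf\|_{H^k},\label{resQ}\\
 \Big|\int_I\ip{r_y}f\,dt\Big|&\le C\kappa^k\big(|e|_I+O(\kappa^\infty)\big)\|\rho^Mf\|_{W^k(I)},\label{resy}\\
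 \Big|\int_I\ip{r_p}f\,dt\Big|&\le C\kappa^k\big(|q|_I+\|e\,\partial_xp\|_{L^2(I;V^*)}+O(\kappa^\infty)\big)\|\rho^Mf\|_{W^k(I)}.\label{resp}
\end{align}

\begin{Theorem}\label{thm:energy}
We have $T^*=T$, $|e|_{(0,T)}\le C\kappa^s$ and $|q|_{(0,T)}\le C\kappa^\ell$. For fixed $0<\tau<T$, moreover,
\begin{align}
 |e|_{(t,T)}&\le C\|e(t)\|+O(\kappa^\infty)&&\text{for }t\ge\tau,\label{restarte}\\
 |q|_{(0,t)}&\le C\big(\|q(t)\|+\|e\,\partial_xp\|_{L^2(0,t;V^*)}+\kappa^{s+2}\big)&&\text{for }t\le\tau.\label{restartq}
\end{align}
\end{Theorem}
\begin{proof}
We test \eqref{erre} with $e$. Since $r_y\perp y_h$, Young's inequality gives
\[ \frac d{dt}\|e\|^2+\nu\|\partial_xe\|^2\le C\|y+y_h\|_{L^\infty}^2\|e\|^2-2\ip{r_y}y . \]
Suppose that $\rho^My$ is bounded in $W^k(I)$, where $I=(t_0,t_1)\subset(0,T^*)$. We integrate, estimate the last term by \eqref{resy} and apply Gronwall's lemma. This gives $|e|_I^2\le C\|e(t_0)\|^2+C\kappa^k(|e|_I+\kappa^k)$, that is,
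\[ |e|_I\le C(\|e(t_0)\|+\kappa^k). \]
By lemma \ref{lem:reg} and \eqref{resQ} we get $|e|_{(0,T^*)}\le C\kappa^s$. In cases (A) and (B) we have $\kappa^2\le h^{2-6\gamma}=o(h)$, so the maximality of $T^*$ forces $T^*=T$. On $(\tau,T)$ every $k$ is allowed, which proves \eqref{restarte}.

In the same way we test \eqref{errq} with $q$ and use $r_p\perp p_h$ and \eqref{resp}. If $\rho^Mp$ is bounded in $W^k(0,t)$, we find
\[ |q|_{(0,t)}\le C\big(\|q(t)\|+\|e\,\partial_xp\|_{L^2(0,t;V^*)}+\kappa^k\big). \]
For $k=s+2$ this is \eqref{restartq}. For $t=T$ and $k=\ell$ we use $\|q(T)\|\le C\kappa^\ell$ and
\begin{equation}\label{epx}
 \|e\,\partial_xp\|_{L^2(0,T;V^*)}\le C|e|_{(0,T)}|p|_{(0,T)}\le C\kappa^s .
\end{equation}
This gives the bound for $|q|_{(0,T)}$.
\end{proof}

Tested against smooth localised functions, the state error is much smaller. Equation \eqref{erre} can be written as $Le=\frac12\partial_x(e^2)-r_y$. Hence, for $\phi\in W^0(0,t)$,
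\begin{equation}\label{duale}
\begin{aligned}
 \Lambda_t(\phi)&:=\ip{e(t)}{\phi(t)}+\int_0^t\ip e{L^*\phi}d\tau\\
 &\phantom{:}=\ip{Q(0)y_0}{Q(0)\phi(0)}-\int_0^t\Big(\frac12\ip{e^2}{\partial_x\phi}+\ip{r_y}\phi\Big)d\tau .
\end{aligned}
\end{equation}

\begin{Lemma}\label{lem:dual}
For $0\le k\le s+2$ and $t\le T$ we have $|\Lambda_t(\phi)|\le C\kappa^{s+k}\|\rho^M\phi\|_{W^k(0,t)}$. Furthermore,
\begin{equation}\label{weake}
 \|\rho^{-M}e\|_{L^2(0,T;H)}\le C\kappa^{s+1},\qquad\|\rho^{-M}e(t)\|_{H^{-s-2}}\le C\kappa^{2s+2}.
\end{equation}
\end{Lemma}
\begin{proof}
In the second line of \eqref{duale}, the initial term and the residual term have the required bound by \eqref{resQ}, \eqref{resy} and theorem \ref{thm:energy}. The quadratic term is at most $C|e|_{(0,t)}^2|\phi|_{(0,t)}\le C\kappa^{2s}|\phi|_{(0,t)}$. Since $2s\ge s+1$, this settles $k\le1$, with some exponent $M=M_1$.

Now solve $L^*\phi=\rho^{-M_1}f$, $\phi(T)=0$, for $f$ in the unit ball of $L^2(0,T;H)$. Lemma \ref{lem:reg} and the case $k=1$ give the first estimate in \eqref{weake}. For $k\ge2$ the quadratic term is then at most
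\[ \|\rho^{-M_1}e\|_{L^2(0,T;H)}^2\|\rho^{2M_1}\partial_x\phi\|_{L^\infty(\R\times(0,t))}\le C\kappa^{2s+2}\|\rho^{2M_1}\phi\|_{W^2(0,t)}. \]
For the second estimate in \eqref{weake} take $k=s+2$ and solve $L^*\phi=0$, $\phi(t)=\rho^{-M}f$, for $f$ in the unit ball of $H^{s+2}$.
\end{proof}

Similarly, \eqref{errq} reads $L^*q=e\,\partial_xp_h-r_p$. For $z\in W^0(t,T)$ this gives
\begin{equation}\label{dualq}
 \ip{q(t)}{z(t)}+\int_t^T\ip q{Lz}d\tau=\ip{y_d}{Q(T)z(T)}-\ip{e(T)}{z(T)}+\int_t^T\ip{e\,\partial_xp_h-r_p}z\,d\tau .
\end{equation}

\begin{Theorem}\label{thm:gradient}
For all $u\in U_{ad}$,
\[ \|g_h(u)-\hat J'(u)\|_{U^*}\le C\kappa^{s+\ell+1},\qquad|\hat J_h(u)-\hat J(u)|\le C\kappa^{s+\ell}. \]
\end{Theorem}
\begin{proof}
Let $\|v\|_U\le1$. We use \eqref{dualq} with $t=0$ and $z=z_v$, and insert $p_h=p-q$. By \eqref{aux},
\begin{equation}\label{representation}
 (g_h(u)-\hat J'(u))v=\ip{y_d}{Q(T)z_v(T)}+\Lambda_T(\phi_v)-\int_0^T\ip{e\,\partial_xq}{z_v}dt-\int_0^T\ip{r_p}{z_v}dt .
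\end{equation}
We estimate the four terms with the bounds of lemma \ref{lem:reg}. The first is $O(\kappa^\infty)$ by \eqref{resQ}. The second is $O(\kappa^{s+\ell+1})$ by lemma \ref{lem:dual} with $k=\ell+1$. For the other two, \eqref{weake} and \eqref{resp} with $k=s+1$ give, on any interval $I$,
\begin{equation}\label{lasttwo}
 \Big|\int_I\ip{e\,\partial_xq}{z_v}dt\Big|+\Big|\int_I\ip{r_p}{z_v}dt\Big|\le C\kappa^{s+1}\big(|q|_I+\|e\,\partial_xp\|_{L^2(I;V^*)}+O(\kappa^\infty)\big).
\end{equation}
Theorem \ref{thm:energy} and \eqref{epx} complete the first estimate. The second follows from
\begin{equation}\label{values}
 \hat J_h(u)-\hat J(u)=\ip{e(T)}{p(T)}+\tfrac12\|e(T)\|^2,
\end{equation}
since $\ip{e(T)}{p(T)}=\Lambda_T(p)$ and lemma \ref{lem:dual} applies with $k=\ell$.
\end{proof}

To remove the dependence on $\ell$ and to reach the order $2s+2$, we show that the errors created at $t=0$ and $t=T$ are damped before they meet. This requires that the projections do not carry these errors into the unresolved far field. The following lemma rests on the fact that multiplication by an exponential merely shifts a Gaussian.

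\begin{Lemma}\label{lem:local}
In case (A) there is $\lambda_0>0$, depending only on $C_0$, such that
\[ \|\ee^{\lambda_0|x|}y_h(t)\|+\|\ee^{\lambda_0|x|}p_h(t)\|\le C\qquad\text{for all }t\in[0,T]. \]
\end{Lemma}
\begin{proof}
Let $\lambda=\pm\lambda_0$ with $\lambda_0:=(6C_BC_0)^{-1}$, so that $\lambda_0\eps^2B\le1/6$. The spaces $S^\pm:=\ee^{\pm\lambda x}S(t)$ are the particle spaces of the points $\Phi_i\pm\lambda\eps^2/2$. Let $P^+$ be the orthogonal projection onto $S^+$. We claim that for every $w\in S^+$ there is $d\perp S^+$ with
\begin{equation}\label{corrector}
 w+d\in S^-,\qquad\|\partial_xd\|\le B\|d\|\le\tfrac12\|\partial_xw\|,\qquad\|d\|\le\tfrac12\|w\|.
\end{equation}
The shift $\mathcal Tw:=w(\cdot+\lambda\eps^2)$ maps $S^+$ onto $S^-$, and $\|\mathcal Tw-w\|\le\lambda_0\eps^2\|\partial_xw\|\le\|w\|/6$ by \eqref{bernstein}. So $P^+\mathcal T$ has an inverse on $S^+$ of norm at most $2$. Put $\tilde w:=(P^+\mathcal T)^{-1}w$ and $d:=\mathcal T\tilde w-w$. Then $d\perp S^+$ and $\|\tilde w-w\|\le2\|\mathcal Tw-w\|$, whence $\|d\|\le3\lambda_0\eps^2\|\partial_xw\|$. As $d$ is a combination of $2N$ Gaussians, \eqref{bernstein} gives \eqref{corrector}.

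Let $v$ be $y_h$, or $p_h$ with time reversed. Then $v(0)=Pv_0$ and
\[ \partial_tv\pm y_h\partial_xv-\nu\partial_{xx}v-f\perp S, \]
where $(v_0,f)=(y_0,\chi u)$ or $(y_d-y_h(T),0)$, respectively. For $w:=\ee^{\lambda x}v\in S^+$ this means
\[ \partial_tw\pm y_h(\partial_x-\lambda)w-\nu(\partial_x-\lambda)^2w-\ee^{\lambda x}f\perp S^-,\qquad w(0)-\ee^{\lambda x}v_0\perp S^- . \]
At each time we test with $w+d$. The initial condition gives $\|w(0)\|\le\frac32\|\ee^{\lambda x}v_0\|$. Since $d\perp S^+$, estimate \eqref{velocity} for the space $S^+$ and \eqref{corrector} yield
\[ |\ip{\partial_tw}d|\le\tfrac12\|y_h\|_{L^\infty}\|w\|\|\partial_xw\|,\qquad\ip{\partial_xw}{\partial_x(w+d)}\ge\tfrac12\|\partial_xw\|^2 . \]
With Young's inequality we arrive at
\[ \frac d{dt}\|w\|^2\le C(1+\|y_h\|_{L^\infty}^2)\|w\|^2+C\|\ee^{\lambda x}f\|^2 . \]
Gronwall's lemma proves the assertion, first for $y_h$ and then for $p_h$.
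\end{proof}

\begin{Theorem}\label{thm:sharpgradient}
In case (A) we have, for all $u\in U_{ad}$ and $\eta>0$,
\[ \|g_h(u)-\hat J'(u)\|_{U^*}\le Ch^{2s+2},\qquad|\hat J_h(u)-\hat J(u)|\le C_\eta h^{2s+2-\eta}. \]
\end{Theorem}
\begin{proof}
Let $f$ be $e(t)$ or $q(t)$. For fixed $k$, $M$ and $\beta>0$ we have
\begin{equation}\label{interpolation}
 \|f\|\le Ch^\beta\|f\|_V+Ch^{-\beta(k+M)}\|\rho^{-M}f\|_{H^{-k}}+O(h^\infty).
\end{equation}
Indeed, let $\tilde f:=\omega^0(h^\beta\cdot)f$. Then $\|f-\tilde f\|=O(h^\infty)$ by lemmas \ref{lem:reg} and \ref{lem:local}. Also $\|\tilde f\|_V\le C\|f\|_V$ and $\|\tilde f\|_{H^{-k}}\le Ch^{-\beta M}\|\rho^{-M}f\|_{H^{-k}}$. Splitting $\tilde f$ at the frequency $h^{-\beta}$ gives \eqref{interpolation}. We put $I_1:=(0,T/2)$ and $I_2:=(T/2,T)$.

\emph{Step 1: the state on $I_2$.} Let $0<t_1<t_2<T$ be fixed. There is $t\in(t_1,t_2)$ with $\|e(t)\|_V\le C|e|_{(t_1,T)}$. At this time we use \eqref{restarte}, \eqref{weake} and \eqref{interpolation} with $k=s+2$ and $\beta=\eta/(k+M)$. The result is
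\[ |e|_{(t_2,T)}\le Ch^\beta|e|_{(t_1,T)}+Ch^{2s+2-\eta}. \]
Iterating along a fixed partition of $[T/4,T/2]$ into at least $(2s+2)/\beta$ parts, we get
\begin{equation}\label{late}
 |e|_{I_2}\le C_\eta h^{2s+2-\eta}\qquad\text{for every }\eta>0 .
\end{equation}
By \eqref{values} this proves the second assertion.

\emph{Step 2: the adjoint on $I_1$.} Let $t\in I_2$, $k=2s+1$ and $\|f\|_{H^k}\le1$. Solve $Lz=0$ with $z(t)=\rho^{-M}f$. By lemma \ref{lem:reg}, $\rho^Mz$ is bounded in $W^k(t,T)$. By \eqref{resQ} and \eqref{resp}, the right hand side of \eqref{dualq} is at most $Ch^k+C|e|_{I_2}$ in modulus. Hence $\|\rho^{-M}q(t)\|_{H^{-k}}\le Ch^{2s+1}$. With $\beta_0:=1/(k+M)$, estimate \eqref{interpolation} becomes
\begin{equation}\label{qsmall}
 \|q(t)\|\le Ch^{\beta_0}\|q(t)\|_V+Ch^{2s}\qquad\text{for }t\in I_2 .
\end{equation}
On $(0,3T/4)$ the function $\rho^M\partial_xp$ is bounded, so \eqref{weake} gives $\|e\,\partial_xp\|_{L^2(0,3T/4;V^*)}\le Ch^{s+1}$. For fixed $T/2\le t_1<t_2\le3T/4$ we choose $t\in(t_1,t_2)$ as in step 1. Then \eqref{restartq}, \eqref{qsmall} and $2s\ge s+1$ yield $|q|_{(0,t_1)}\le Ch^{\beta_0}|q|_{(0,t_2)}+Ch^{s+1}$. After finitely many iterations we obtain
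\begin{equation}\label{early}
 |q|_{I_1}+\|e\,\partial_xp\|_{L^2(I_1;V^*)}\le Ch^{s+1}.
\end{equation}

\emph{Step 3: the gradient.} We return to \eqref{representation}, whose first term is $O(h^\infty)$. By \eqref{duale} the second is
\[ \Lambda_T(\phi_v)=\Lambda_{T/2}(\phi_v)-\int_{I_2}\Big(\frac12\ip{e^2}{\partial_x\phi_v}+\ip{r_y}{\phi_v}\Big)dt . \]
Here $|\Lambda_{T/2}(\phi_v)|\le Ch^{2s+2}$ by lemma \ref{lem:dual} with $k=s+2$. By \eqref{resy} with $k=1$ the integral is at most $C|e|_{I_2}^2+Ch|e|_{I_2}+O(h^\infty)$. This is $O(h^{2s+2})$ by \eqref{late} with $\eta=1$.

On $I_1$ the last two terms of \eqref{representation} contribute $O(h^{2s+2})$, by \eqref{lasttwo} and \eqref{early}. On $I_2$ the residual term is $O(h^\infty)$, because \eqref{resp} applies to $z_v$ with every $k$. Finally, \eqref{qsmall} and \eqref{late} with $\eta=\beta_0$ give
\[ \Big|\int_{I_2}\ip{e\,\partial_xq}{z_v}dt\Big|=\Big|\int_{I_2}\ip q{\partial_x(ez_v)}dt\Big|\le C\|q\|_{L^2(I_2;H)}|e|_{I_2}\le Ch^{\beta_0}h^{2s+2-\beta_0}. \]
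This proves the first assertion.
\end{proof}

We can now state the main result. For any fixed $\eta\in(0,1)$ let
\[ (E_1,E_0):=\begin{cases}(h^{2s+2},\ h^{2s+2-\eta})&\text{in case (A)},\\(\kappa^{s+\ell+1},\ \kappa^{s+\ell})&\text{in cases (B) and (C)}.\end{cases} \]
Without a second order condition we measure the error by the cost and, as in \cite{LiMilz}, by the projected gradient.

\begin{Theorem}\label{thm:main}
Let assumption \ref{asp} hold and let $\kappa$ be sufficiently small.
\begin{itemize}
\item[(i)] All solutions $u_h$ of $(\mathcal O_h)$ and $\tilde u_h$ of $(\mathcal P_h)$ satisfy
\[ \big\|u_h-\Proj_{U_{ad}}\big(u_h-\sigma^{-1}\nabla\hat J(u_h)\big)\big\|_U\le CE_1,\qquad\hat J(\tilde u_h)-\min_{U_{ad}}\hat J\le CE_0 . \]
As $\kappa\to0$, the distance in $U$ from $u_h$ to the set of stationary controls tends to zero, and so does the distance from $\tilde u_h$ to the set of solutions of $(\mathcal P)$.
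\item[(ii)] Let $\bar u$ satisfy the second order condition, and let $\mu$ and $\mathcal K_\delta$ be as in lemma \ref{lem:growth}. For $\kappa$ below a threshold which depends also on $\mu$ and $\delta$, the problem $(\mathcal O_h)$ has a solution in $\mathcal K_\delta$. Every such solution satisfies
\[ \|u_h-\bar u\|_{H^1(0,T)}\le C\mu^{-1}E_1 . \]
Every minimiser $\tilde u_h$ of $\hat J_h$ over $\mathcal K_\delta$ is a local solution of $(\mathcal P_h)$ and satisfies $\|\tilde u_h-\bar u\|_{H^1(0,T)}^2\le C\mu^{-1}E_0$.
\end{itemize}
\end{Theorem}
\begin{proof}
By theorems \ref{thm:gradient} and \ref{thm:sharpgradient}, $\|g_h-\hat J'\|_{U^*}\le CE_1$ and $|\hat J_h-\hat J|\le CE_0$ on $U_{ad}$.

(i) We have $u_h=\Proj_{U_{ad}}w_h(u_h)$ and $\|w_h(u_h)-u_h+\sigma^{-1}\nabla\hat J(u_h)\|_U\le CE_1$. The projection is non-expansive, which gives the first estimate. All $u_h$ lie in one compact subset of $U$, and by this estimate every accumulation point is stationary. The second estimate follows by comparing $\tilde u_h$ with a solution of $(\mathcal P)$. It shows that the $\tilde u_h$ form a minimising family. Such a family is bounded, and its weak accumulation points solve $(\mathcal P)$. Along a weakly convergent subsequence both $\hat J$ and $F$ converge to their values at the limit. So the norms converge, and the convergence is strong.

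(ii) Let $u_h\in\mathcal K_\delta$ satisfy $g_h(u_h)(u-u_h)\ge0$ for all $u\in\mathcal K_\delta$. Such a control exists by theorem \ref{thm:wellposed}, and every solution of $(\mathcal O_h)$ in $\mathcal K_\delta$ is one. Taking $u=\bar u$ and using lemma \ref{lem:growth}, we get
\[ \mu\|u_h-\bar u\|_U^2\le\big(\hat J'(u_h)-g_h(u_h)\big)(u_h-\bar u)\le CE_1\|u_h-\bar u\|_U . \]
For small $\kappa$ it follows that $\|u_h-\bar u\|_U<\delta$. By convexity of $U_{ad}$, the control $u_h$ then solves $(\mathcal O_h)$. Likewise,
\[ \frac\mu2\|\tilde u_h-\bar u\|_U^2\le\hat J(\tilde u_h)-\hat J(\bar u)\le\hat J_h(\tilde u_h)-\hat J_h(\bar u)+CE_0\le CE_0, \]
and hence $\|\tilde u_h-\bar u\|_U<\delta$ for small $\kappa$.
\end{proof}

\begin{remark}
The compact supports of $\chi$, $y_0$ and $y_d$ were used only to make their norms with the weights $\rho^M$ and $\ee^{\lambda_0|x|}$ finite. The theorem thus also applies to the test data of \cite{MP}, where $y_0=0$ and $\chi$ and $y_d$ are Gaussians. For these data every $s$ is admissible.
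\end{remark}

\section{Sharpness of the Rate}

The lower bound follows a standard pattern of information-based complexity, cf.\ \cite{Novak}: we construct an oscillating initial value which the method cannot distinguish from zero. The nonlinearity converts the oscillations into a smooth signal, which moves the optimal control.

\begin{Theorem}\label{thm:lower}
Let $s\ge1$, $\chi\ne0$, $y_d=0$ and $u_l<0<u_u$. There are a bounded open interval $\Omega$ and $c>0$ with the following property. For all large $N$ and any $N$ linear functionals on $C_0^\infty(\Omega)$, there is $y_0\in C_0^\infty(\Omega)$ with $\|y_0\|_{H^s}\le1$ on which they all vanish and for which the solution $\bar u$ of $(\mathcal P)$ satisfies
\[ \|\bar u\|_{H^1(0,T)}\ge cN^{-2s-2}. \]
This solution is unique and satisfies the second order condition, with $\mu$ and $\delta$ independent of $N$.
\end{Theorem}
\begin{proof}
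Let $\Gamma_t$ be the heat kernel with viscosity $\nu$. We put $z^0:=\int_0^T\Gamma_t*\chi\,dt$ and $b:=\partial_x\Gamma_T*z^0$. The Fourier transform shows that $b\ne0$. Choose $\Omega$ so that $b$ has one sign on $\Omega$ and is bounded away from zero there.

Fix $0\ne\phi\in C_0^\infty(0,1)$. Divide $\Omega$ into $N+1$ equal intervals and place a rescaled copy of $\phi^{(s+2)}$ on each. There is a non-trivial combination $w$ of these copies such that all $N$ functionals vanish on $y_0:=w'$. We normalise it by $\|w\|=\alpha:=c_2N^{-s-1}$. The supports are disjoint, so scaling gives
\[ \|w\|_{H^k}\le C_kN^k\alpha\quad(k\ge0),\qquad\|w\|_{L^\infty}\le CN^{1/2}\alpha,\qquad\|w\|_{H^{-s-2}}\le CN^{-s-2}\alpha . \]
Thus $\|y_0\|_{H^s}\le1$ for a small constant $c_2$. As $N\to\infty$, we have $\|y_0\|\to0$, $\|w\|_{L^\infty}\to0$ and $\|w\|_{H^{-s-2}}=o(\alpha^2)$, uniformly in the functionals.

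Let $y$ be the state for $u=0$. The Cole--Hopf formula \cite{Hopf} states that $y(T)=-2\nu\,\partial_x\vartheta/\vartheta$ with $\vartheta:=\Gamma_T*\ee^{-w/(2\nu)}$. Here $\vartheta\to1$ uniformly, and
\[ \Big\|\ee^{-w/(2\nu)}-1+\frac w{2\nu}-\frac{w^2}{8\nu^2}\Big\|_{L^1}=o(\alpha^2),\qquad\|\partial_x\Gamma_T*w\|\le C\|w\|_{H^{-s-2}}=o(\alpha^2). \]
Therefore
\[ y(T)=-\frac1{4\nu}\,\partial_x\Gamma_T*w^2+o(\alpha^2)\quad\text{in }H,\qquad\|y(T)\|\le C\alpha^2 . \]
Let $Lz=\chi$ and $z(0)=0$. Since $\|y_0\|\to0$, we have $z(T)\to z^0$ in $H$. The derivative of the cost in the constant direction $1$ is thus
\[ \hat J'(0)1=\ip{y(T)}{z(T)}=\frac1{4\nu}\int_\Omega w^2b\,dx+o(\alpha^2). \]
Hence $\|\hat J'(0)\|_{U^*}\ge c\alpha^2$ for large $N$.

For zero initial value the second derivative of the cost at $u=0$ is at least $\sigma\|v\|_U^2$. By smooth dependence on $(y_0,u)$, we have $\frac\sigma2\|v\|_U^2\le\hat J''(u)[v,v]\le C\|v\|_U^2$ on a fixed ball about $u=0$ for large $N$. Every solution of $(\mathcal P)$ satisfies $\frac\sigma2\|\bar u\|_U^2\le\hat J(0)\le C\alpha^4$. So it lies near the centre of this ball, and the bounds $u_l$, $u_u$ are inactive. This gives uniqueness and the uniform second order condition. Finally, $\hat J'(\bar u)=0$ implies
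\[ c\alpha^2\le\|\hat J'(0)-\hat J'(\bar u)\|_{U^*}\le C\|\bar u\|_U . \qedhere \]
\end{proof}

For zero initial value the optimal control is zero. A method which sees only the $N$ functionals returns the same answer for both initial values, and so its error is at least $cN^{-2s-2}/2$ for one of them. For the particle method take the functionals $\ip\cdot{\delta_\eps(\cdot-X_i)}$. Then $y_h(0)=0$, and $u_h=0$ solves both $(\mathcal O_h)$ and $(\mathcal P_h)$, whatever the kernel, the width and the positions. On the other hand, theorem \ref{thm:main} applies to these data with uniform constants. With the arrangement described after assumption \ref{asp}, it gives the matching bound $CN^{-2s-2}$.

\section{Conclusion}

The Galerkin particle discretisation of the control problem is solvable without further hypotheses, and its accuracy is not limited by the moments of the kernel. For Gaussian particles in case (A), the discrete optimality system approximates a control satisfying the second order condition with order $2s+2$ for any compactly supported square integrable target. This order is optimal in the number of particles.

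For the minimisers of $(\mathcal P_h)$ we obtained, in case (A), every order below $s+1$. We do not claim that this order, or the orders in cases (B) and (C), are sharp. The analysis is continuous in time, assumes exact integration and keeps the viscosity fixed. The effect of rounding errors in the ill-conditioned mass matrices is not covered.

\end{document}
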